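\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\UiidP}{\mathbb{P}^{\mathrm{iid}}}
\DeclareMathOperator{\UEP}{\mathbb{P}^{\mathrm{exch}}}
\DeclareMathOperator{\UCP}{\mathbb{P}^{\mathrm{conf}}}
\DeclareMathOperator{\vol}{vol}
\newcommand{\Ciid}{C^{\mathrm{iid}}}
\newcommand{\CE}{C^{\mathrm{exch}}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\DDD}{\mathcal{D}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\TTT}{\mathcal{T}}
\newcommand*{\dd}{\,\mathrm{d}}

\title{Sharp bounds on conformal probability}
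\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Conformal martingales test the hypothesis of randomness by betting against conformal p-values.
  Vovk showed that, for $N$ binary observations,
  they lose at most a factor of $N$ to an arbitrary test of exchangeability
  and at most a factor of $1.5N^{1.5}$ to an arbitrary test of randomness,
  and he asked for exact bounds.
  This paper replaces $1.5N^{1.5}$ by $N+1$ and shows that both optimal factors are $N+O(1)$.
  For large $N$ it gives an exact formula for the worst case over the tests of exchangeability
  at each significance level up to $1/\binom N2$.
  It also removes the restriction to binary observations.
  If the observation space has $m$ elements and $K:=\binom{N+m-1}{N}$,
  the two optimal factors are $\min\{K,(N-1)!\}$ and $\min\{K,N^{N-1}\}$
  to within an absolute constant factor, for all $m$ and $N$.
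  These expressions are asymptotically exact when $m/N^2$ stays away from $[e^{-2},e^{-1}]$,
  and they are exact for infinite observation spaces.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Most guarantees in machine learning rest on the hypothesis of randomness,
under which the observations are IID,
or on the weaker hypothesis of exchangeability.
Conformal martingales \cite[Part~III]{ALRW} are a general tool for monitoring these hypotheses online.
Their validity holds by construction.
The subject of this paper is their efficiency:
how much evidence can be lost by insisting that a test should be a conformal martingale?

Vovk \cite[Section~6]{Vovk:2021} made this question precise
by comparing three upper probabilities of an event $E$ determined by $N$ observations.
The upper IID probability $\UiidP(E)$ and the upper exchangeability probability $\UEP(E)$
are the sizes of $E$ as a critical region for the two hypotheses.
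The upper conformal probability $\UCP(E)$ is the initial capital
that a conformal martingale needs in order to reach $1$ whenever $E$ happens.
For binary observations he proved
\begin{equation}\label{eq:Vovk}
  \UEP(E)\le\UCP(E)\le N\UEP(E)\le1.5N^{1.5}\UiidP(E).
\end{equation}
He posed the problem of finding exact bounds on $\UCP$ in terms of $\UiidP$ and $\UEP$,
and he also suggested removing the restriction to binary observations.

Later work has approached efficiency from other sides.
The Bayes--Kelly algorithm is analysed in \cite[Chapter~9]{ALRW}
for binary changepoint and Markov alternatives,
the latter following Ramdas et al.\ \cite{Ramdas/etal:2022}.
It is log-optimal among conformal martingales
when both the alternative and the nonconformity measure are fixed \cite{Vovk:2024}.
Changes that are invisible to a given nonconformity measure are studied in \cite{Szabadvary:2026}.
Tight inequalities between $\UiidP$ and $\UEP$ are given in \cite{Vovk:2025},
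but they do not concern $\UCP$.
We know of no published improvement of the upper bounds on $\UCP$ in \eqref{eq:Vovk} beyond constant factors,
and of no matching lower bounds.
The difficulty with lower bounds is that the nonconformity measure may be tailored to the event,
so that one event has to defeat all nonconformity measures.

In Section~\ref{sec:probability} we give the definitions
and express $\UCP(E)$ as the smallest volume of a union of boxes.
Section~\ref{sec:main} states the main result, Theorem~\ref{thm:main}, and proves its upper bounds:
for an observation space of size $m\le\infty$,
\begin{align*}
  \UCP(E)&\le\min\left\{\tbinom{N+m-1}{N},\,(N-1)!\right\}\UEP(E),\\
  \UCP(E)&\le\min\left\{\tbinom{N+m-1}{N},\,N^{N-1}\right\}\UiidP(E).
\end{align*}
For $m=2$ the second inequality gives $\UCP(E)\le(N+1)\UiidP(E)$,
which removes a factor of order $\sqrt N$ from \eqref{eq:Vovk}.

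The upper bounds have short proofs,
and most of the paper is devoted to showing that they are optimal.
Section~\ref{sec:exact} introduces a class of events whose conformal probability can be computed exactly,
and uses it for very large observation spaces and for binary observations (Theorem~\ref{thm:binary}).
Section~\ref{sec:general} treats all values of $m$ by means of random events.
One combinatorial construction is deferred to Appendix~\ref{sec:sparse}.

\section{Conformal probability}
\label{sec:probability}

The observation space $\ZZ$ is a measurable space in which all singletons are measurable,
and $m\in\{2,3,\dots,\infty\}$ is the number of its elements.
The horizon is $N\in\{1,2,\dots\}$, and an \emph{event} is a measurable set $E\subseteq\ZZ^N$.
The definitions of the three upper probabilities are those of \cite{Vovk:2021},
with $\ZZ$ in place of $\{0,1\}$.
First,
\[
  \UiidP(E):=\sup_Q Q^N(E),
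  \qquad
  \UEP(E):=\sup_P P(E),
\]
where $Q$ ranges over the probability measures on $\ZZ$
and $P$ over the permutation-invariant probability measures on $\ZZ^N$.

A \emph{nonconformity measure} $A$ is a measurable rule
that assigns real scores $(\alpha_1,\dots,\alpha_n)$ to each finite sequence $(z_1,\dots,z_n)$ of observations,
in such a way that permuting the observations permutes the scores accordingly.
The $n$th p-value is computed from the scores of the first $n$ observations as
\[
  p_n:=\frac{|\{i:\alpha_i>\alpha_n\}|+\theta_n|\{i:\alpha_i=\alpha_n\}|}{n},
\]
where $\theta_1,\theta_2,\dots$ are independent and uniform on $[0,1]$.
A \emph{betting martingale} is a measurable function $F$ from finite sequences in $[0,1]$ to $[0,\infty]$
that always satisfies $\int_0^1F(u_1,\dots,u_{n-1},u)\dd u=F(u_1,\dots,u_{n-1})$.
Together, $A$ and $F$ determine the \emph{conformal martingale} $S_n:=F(p_1,\dots,p_n)$.
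Finally,
\begin{equation}\label{eq:UCP}
  \UCP(E):=\inf\{S_0: S_N\ge1\text{ $\theta$-a.s.\ for each $(z_1,\dots,z_N)\in E$}\},
\end{equation}
the infimum being over all conformal martingales.

A \emph{bag} is a finite multiset of observations.
If $t$ is a bag of size $n$, we write $t(a)$ for the multiplicity of $a$ in $t$,
\[
  M(t):=\frac{n!}{\prod_at(a)!}
\]
for the number of distinct orderings of $t$,
and $U_t$ for the uniform probability measure on these orderings.
Under $Q^n$ each ordering has probability $Q[t]:=\prod_aQ(\{a\})^{t(a)}$.
Finite sets are regarded as bags.
Averaging the indicator of $E$ over all permutations gives
\begin{equation}\label{eq:UEP}
  \UEP(E)=\max_tU_t(E),
\end{equation}
where $t$ ranges over the bags of size $N$.

The score of an observation depends only on its value and on the bag in which it lies.
Hence, if the first $n$ observations form the bag $t$ and $z_n=a$,
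the p-value $p_n$ is uniform on an interval $I_A(t,a)$ whose end-points are multiples of $1/n$.
For $\omega=(z_1,\dots,z_N)$, let $t_n$ be the bag of $z_1,\dots,z_n$.
Given $\omega$, the vector $(p_1,\dots,p_N)$ is uniform on the \emph{box}
\[
  B_A(\omega):=\prod_{n=1}^NI_A(t_n,z_n).
\]
Call $A$ \emph{strict} if different values in the same bag always get different scores.
We write $\vol$ for Lebesgue measure.

\begin{lemma}\label{lem:boxes}
  For any event $E$,
  \[
    \UCP(E)=\min_A\vol\Bigl(\bigcup_{\omega\in E}B_A(\omega)\Bigr).
  \]
  If $\ZZ$ is finite, the minimum is attained at a strict $A$.
  For a strict $A$, the boxes of the orderings of a bag $t$ of size $N$
  have volume $1/M(t)$ each and partition $[0,1]^N$ up to a null set.
\end{lemma}

\begin{proof}
  There are only finitely many possible boxes,
  so the union $W$ is measurable and the minimum exists.
  For a given $A$, the condition in \eqref{eq:UCP} says that $F\ge1$ almost everywhere on $W$.
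  It implies $S_0=\int_{[0,1]^N}F\ge\vol(W)$.
  To attain equality, let $F$ be the indicator of $W$ at time $N$,
  define its earlier values by integration, and keep it constant afterwards.

  For a finite $\ZZ$ we can break the ties between different values in each bag,
  and this only shrinks the boxes.
  For a strict $A$ the interval $I_A(t_n,z_n)$ has length $t_n(z_n)/n$, and
  \begin{equation}\label{eq:telescope}
    \prod_{n=1}^N\frac{t_n(z_n)}{n}=\frac1{M(t_N)}.
  \end{equation}
  At the last position where two orderings of $t$ differ,
  they have the same bag $t_n$ and different values $z_n$,
  and so their boxes have disjoint interiors.
  The $M(t)$ volumes sum to $1$.
\end{proof}

\begin{remark}\label{rem:subspace}
  If $E\subseteq\ZZ_0^N$ for a finite $\ZZ_0\subseteq\ZZ$,
  none of the three upper probabilities of $E$ changes when $\ZZ$ is replaced by $\ZZ_0$.
  For $\UiidP$, condition $Q$ on $\ZZ_0$, and for $\UEP$, use \eqref{eq:UEP}.
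  For $\UCP$, note that nonconformity measures can be restricted to $\ZZ_0$
  and can be extended from $\ZZ_0$ by zero scores.
  We may therefore construct our examples inside any finite part of $\ZZ$.
\end{remark}

\section{Conformal probability vs IID and exchangeability probability}
\label{sec:main}

The optimal factors in inequalities of the type \eqref{eq:Vovk} are
\[
  \CE:=\sup_{E\ne\emptyset}\frac{\UCP(E)}{\UEP(E)},
  \qquad
  \Ciid:=\sup_{E\ne\emptyset}\frac{\UCP(E)}{\UiidP(E)}.
\]
They depend on $\ZZ$ and $N$, and they satisfy $1\le\CE\le\Ciid$.
Let
\[
  K:=\binom{N+m-1}{N}
\]
be the number of bags of size $N$, with $K:=\infty$ when $m=\infty$.

\begin{theorem}\label{thm:main}
  There is an absolute constant $c>0$ such that, for all $\ZZ$ and $N$,
  \begin{align}
    c\min\{K,(N-1)!\}&\le\CE\le\min\{K,(N-1)!\},\label{eq:main-exch}\\
    c\min\{K,N^{N-1}\}&\le\Ciid\le\min\{K,N^{N-1}\}.\label{eq:main-iid}
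  \end{align}
  If $m\ge(N-1)!+N-1$, then $\CE=(N-1)!$ and $\Ciid=N^{N-1}$.
  Moreover, for each fixed $\delta>0$, the following hold as $N\to\infty$, uniformly in $\ZZ$:
  \begin{itemize}
  \item[(a)] $\CE\sim\Ciid\sim K$ if $m\le(e^{-2}-\delta)N^2$;
  \item[(b)] $\CE\sim(N-1)!$ if $m\ge(e^{-2}+\delta)N^2$;
  \item[(c)] $\Ciid\sim N^{N-1}$ if $m\ge(e^{-1}+\delta)N^2$.
  \end{itemize}
\end{theorem}

The factor $1.5N^{1.5}$ in \eqref{eq:Vovk} is the product of two losses,
one for passing from randomness to exchangeability
and one for passing from exchangeability to conformal martingales.
Part (a) says that, until $m$ approaches $e^{-2}N^2$,
the two steps together cost asymptotically no more than the second step alone.
The losses do multiply for large $m$:
the ratio of $N^{N-1}$ to $(N-1)!$ is $N^N/N!$,
which is the optimal factor between $\UEP$ and $\UiidP$ for an infinite $\ZZ$ \cite[Section~4.1]{Vovk:2025}.

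The upper bounds in Theorem~\ref{thm:main} are contained in the next two propositions.
For a finite event $E$ set
\[
  \Lambda(E):=\sum_tU_t(E).
\]
In the binary case this is the Lubell function, familiar from the LYM inequality \cite{Lubell:1966}.

\begin{proposition}\label{prop:K}
  If $\ZZ$ is finite, every event $E$ satisfies
  \[
    \UCP(E)\le\Lambda(E)\le K\UiidP(E)\le K\UEP(E).
  \]
\end{proposition}

For $m=2$ the first inequality is a step in Vovk's proof of \eqref{eq:Vovk}.
The gain comes from treating $\Lambda$ as a mixture of power measures,
using an identity that goes back to Bayes and Laplace,
instead of bounding its terms one by one.

\begin{proof}
  The first inequality follows from Lemma~\ref{lem:boxes} by adding up the volumes of the boxes.
  Let $\mu$ be the uniform probability measure on the simplex of all probability measures on $\ZZ$.
  By Dirichlet's integral, every bag $t$ of size $N$ satisfies
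  \begin{equation}\label{eq:Dirichlet}
    \int Q[t]\,\mu(\mathrm{d}Q)=\frac{(m-1)!\prod_at(a)!}{(N+m-1)!}=\frac1{KM(t)}.
  \end{equation}
  Summing over the elements of $E$ gives $\Lambda(E)=K\int Q^N(E)\,\mu(\mathrm{d}Q)\le K\UiidP(E)$.
  The last inequality holds because each $Q^N$ is exchangeable.
\end{proof}

\begin{proposition}\label{prop:last}
  For any $\ZZ$ and any event $E$,
  \[
    \UCP(E)\le(N-1)!\UEP(E),
    \qquad
    \UCP(E)\le N^{N-1}\UiidP(E).
  \]
\end{proposition}

\begin{proof}
  Only the last p-value will be used.
  For sequences of length $N$, set $\alpha_i:=1$
  if some rearrangement of the sequence that ends in $z_i$ belongs to $E$,
  and set $\alpha_i:=0$ otherwise.
  For other lengths let all scores be $0$.
  This is a nonconformity measure.
  Let $r(t)$ be the number of scores equal to $1$ for the bag $t$, counted with multiplicity.
  On $E$ we have $\alpha_N=1$, and so Lemma~\ref{lem:boxes} gives $\UCP(E)\le\max_tr(t)/N$.

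  If $E$ contains exactly $j$ orderings of $t$, then $r(t)\le j\max_at(a)$.
  Evaluating $E$ under $U_t$ and under the $N$th power of the empirical measure of $t$, we get
  \[
    \UEP(E)\ge\frac{j\prod_at(a)!}{N!}\ge\frac{r(t)}{N!},
    \qquad
    \UiidP(E)\ge\frac{j\prod_at(a)^{t(a)}}{N^N}\ge\frac{r(t)}{N^N}.
    \qedhere
  \]
\end{proof}

\section{Exact bounds}
\label{sec:exact}

A conformal martingale needs less capital than $\Lambda(E)$ only if it can make boxes overlap.
The following condition prevents this for all nonconformity measures at once.
Two sequences \emph{merge} if, for some $n$,
their prefixes of length $n$ are different orderings of the same bag.
A finite event is \emph{merging} if every two of its distinct elements merge.

\begin{lemma}\label{lem:merging}
  Let $E$ be a merging event.
  If a conformal martingale $S$ satisfies $\Expect_\theta S_N\ge1$ at each $\omega\in E$,
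  then $S_0\ge\Lambda(E)$.
  In particular, $\UCP(E)=\Lambda(E)$.
\end{lemma}

The proof is in the spirit of Lubell's \cite{Lubell:1966},
with a random tree of bags in place of a random chain.

\begin{proof}
  Let $S$ be determined by $A$, which need not be strict, and $F$.
  Fix $u\in[0,1]^N$ with irrational coordinates.
  For a bag $t$ of size $n\le N$ and a value $a$ occurring in it, set
  \[
    \kappa_t(a):=\frac{t(a)}{n}\cdot\frac{1_{I_A(t,a)}(u_n)}{\vol(I_A(t,a))}.
  \]
  Exactly one of the distinct intervals $I_A(t,a)$ contains $u_n$,
  and its length is the sum of $t(a)/n$ over the values $a$ that share it.
  Therefore $\kappa_t$ is a probability distribution.

  Draw $\xi_t\sim\kappa_t$ independently for the bags $t$ of all non-empty prefixes of the elements of $E$.
  Say that $\omega=(z_1,\dots,z_N)\in E$ is \emph{selected} if $\xi_{t_n}=z_n$ for all $n$.
  Two sequences that merge cannot both be selected:
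  at the last position where the two prefixes in question differ,
  they have the same bag and different observations.
  Computing the probabilities of selection with the help of \eqref{eq:telescope}, we obtain
  \[
    \sum_{\omega\in E}\frac1{M(t_N)}\cdot\frac{1_{B_A(\omega)}(u)}{\vol(B_A(\omega))}\le1,
  \]
  where $t_N$ is the bag of $\omega$.
  Multiplying by $F(u)$ and integrating over $u$ gives
  \[
    S_0\ge\sum_{\omega\in E}\frac{\Expect_\theta S_N(\omega)}{M(t_N)}\ge\Lambda(E).
  \]
  The inequality $\UCP(E)\le\Lambda(E)$ is part of Proposition~\ref{prop:K}
  (see Remark~\ref{rem:subspace}).
\end{proof}

\begin{example}\label{ex:infinite}
  Let $m\ge(N-1)!+N-1$.
  Choose observations $a_1,\dots,a_{N-1}$ and, for each permutation $\pi$ of $\{1,\dots,N-1\}$,
  an observation $x_\pi$, all of them different.
  The event
  \[
    E:=\{(a_{\pi(1)},\dots,a_{\pi(N-1)},x_\pi):\pi\text{ a permutation}\}
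  \]
  is merging, and so $\UCP(E)=(N-1)!/N!=1/N$.
  Its elements have different bags, and so $\UEP(E)=1/N!$.
  If $X$ is the set of all $x_\pi$, the AM--GM inequality gives
  $Q^N(E)=Q(X)\prod_iQ(\{a_i\})\le N^{-N}$ for every $Q$.
  Together with Proposition~\ref{prop:last}, this proves the two equalities in Theorem~\ref{thm:main}.
\end{example}

\subsection*{Binary observations}

In the rest of this section $\ZZ=\{0,1\}$.
Let $\Omega_k$ be the set of sequences of length $N$ with $k$ ones,
and let $U_k$ be the uniform probability measure on it.

\begin{theorem}\label{thm:binary}
  For all sufficiently large $N$ and all $\epsilon\in[0,1/\binom N2]$,
  \begin{equation}\label{eq:binary}
    \max\{\UCP(E):\UEP(E)\le\epsilon\}
    =
    \sum_{k=0}^N\frac{\bigl\lfloor\epsilon\binom Nk\bigr\rfloor}{\binom Nk}.
  \end{equation}
\end{theorem}

Thus in the worst case a conformal martingale has to pay in full for every possible number of ones.
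The extremal events consist of sequences that announce their number of ones in a header,
the headers being designed to merge.

\begin{proof}
  The inequality ``$\le$'' follows from \eqref{eq:UEP} and $\UCP\le\Lambda$.
  For the opposite inequality we construct sets $H_k\subseteq\Omega_k$, $2\le k\le N-2$,
  whose union is merging and which satisfy
  \begin{equation}\label{eq:density}
    U_k(H_k)\ge1\Big/\binom N2.
  \end{equation}
  This suffices: take $\lfloor\epsilon\binom Nk\rfloor$ elements from each $H_k$
  and apply Lemma~\ref{lem:merging}.
  The terms of \eqref{eq:binary} with $k\in\{0,1,N-1,N\}$ vanish when $N\ge4$.

  \emph{Construction.}
  Set $k_0:=\lceil\sqrt{\ln N}\rceil$ and split the integers $k\in[2,N/2]$ into groups.
  Each $k<k_0$ forms a group by itself.
  The remaining groups are the non-empty sets of the form
  \[
    G_q:=\{k\ge k_0:q/2<k/N\le2q\},
    \qquad
    q\in\{4^{-1},4^{-2},\dots\}.
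  \]
  Number all groups $1,\dots,J$.
  For large $N$ we have $J\le k_0+\log_4N\le1.02\log_4N$.

  For $2\le k\le N/2$, let $H_k$ consist of the sequences in $\Omega_k$ that begin with the following blocks.
  \begin{itemize}
  \item
    The first block is $10$.
  \item
    The second block has length $J$ and contains a single one,
    whose position is the number of the group of $k$.
  \item
    The third block is present only if $k\ge k_0$, say $k\in G_q$.
    Let $w$ be the least positive integer with $\binom{w/q}{w}\ge|G_q|$, and let $L:=w/q$.
    Allocate to the elements of $G_q$ disjoint sets of $\lfloor\binom Lw/|G_q|\rfloor$ words
    of length $L$ with $w$ ones.
    The third block is any of the words allocated to $k$.
  \end{itemize}
  For $k>N/2$, obtain $H_k$ from $H_{N-k}$ by interchanging zeros and ones.

  Distinct sequences in the same $H_k$ merge at time $N$.
  Consider sequences in $H_k$ and $H_{k'}$ with $k<k'$.
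  If $k\le N/2<k'$, they merge at time $2$.
  If $k'\le N/2$, they merge at the end of the second block when $k$ and $k'$ are in different groups,
  and at the end of the third block otherwise.
  The case $k>N/2$ is symmetric.
  It remains to check \eqref{eq:density} for $k\le N/2$.
  All estimates below are uniform in $k$ as $N\to\infty$.

  \emph{The case $k<k_0$.}
  Here $|H_k|=\binom{N-2-J}{k-2}$.
  For $k=2$ this gives equality in \eqref{eq:density}.
  For $3\le k<k_0$ we have $kJ/N\to0$, and so
  \[
    U_k(H_k)
    =
    \frac{k(k-1)}{N(N-1)}\prod_{i=0}^{J-1}\frac{N-k-i}{N-2-i}
    \ge
    (3-o(1))\Big/\binom N2.
  \]

  \emph{The case $k\in G_q$.}
  Set $p:=k/N$ and $\rho:=q(1-q)^{1/q-1}$.
  Then $\rho\le1/9$, since $\rho=27/256$ for $q=1/4$ and $\rho\le q\le1/16$ otherwise.
  We use the standard estimate $\binom njx^j(1-x)^{n-j}\ge(8nx(1-x))^{-1/2}$,
  valid for $0<j<n$ and $x=j/n$ \cite[Lemma~17.5.1]{Cover/Thomas:2006}.
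  It gives
  \begin{equation}\label{eq:type}
    \binom{j/q}{j}\rho^j\ge\frac1{\sqrt{8j}},
    \qquad
    j=1,2,\dots.
  \end{equation}
  If $w>1$, the minimality of $w$ and \eqref{eq:type} imply
  $9^{w-1}/\sqrt{8(w-1)}<|G_q|\le2qN<4k$.
  Since $8^ww^{3/2}=O(9^w/\sqrt w)$, in all cases
  \begin{equation}\label{eq:w}
    2^w\sqrt w=O(k^{1/3}),
    \qquad
    w=O(\log k).
  \end{equation}

  Each header has length $h:=2+J+L$ and contains $v:=w+2$ ones.
  From $L\le2wN/k$, $k\ge k_0\to\infty$, and \eqref{eq:w} we get $v^2/k\to0$ and
  \[
    \frac{kh^2}{N^2}\le\frac{(J+2)^2}{N}+\frac{8w^2}{k}\to0.
  \]
  In particular, $h=o(N)$.
  By the formula for sampling without replacement,
  the $U_k$-probability of beginning with a given header is at least
  \begin{align*}
    &\Bigl(\frac{k-v}{N}\Bigr)^v\Bigl(1-\frac k{N-h}\Bigr)^{h-v}\\
    &\qquad=
    p^v(1-p)^{h-v}\Bigl(1-\frac vk\Bigr)^v\Bigl(1-\frac{kh}{(N-h)(N-k)}\Bigr)^{h-v}\\
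    &\qquad=
    (1-o(1))\,p^2(1-p)^J\bigl(p(1-p)^{1/q-1}\bigr)^w.
  \end{align*}

  We bound the last two factors.
  On $[0,1/2]$ we have $1-p\ge4^{-p}$, and so
  \[
    (1-p)^J\ge N^{-1.02p}=p^{1.02p}k^{-1.02p}\ge\tfrac12k^{-0.51}.
  \]
  The function $x\mapsto x(1-x)^{1/q-1}$ is log-concave.
  At $x=q/2$ it is at least $\rho/2$.
  At $x=2q$ it equals $2\rho(1-1/r)^r\ge16\rho/27$, where $r:=1/q-1\ge3$.
  Hence its value at $p$ is at least $\rho/2$.

  The number of headers allocated to $k$ is at least $\binom Lw/(2|G_q|)\ge\binom Lw/(8k)$.
  By \eqref{eq:type} and \eqref{eq:w}, for an absolute constant $c_1>0$ and large $N$,
  \[
    U_k(H_k)
    \ge
    (1-o(1))\,\frac1{8k}\cdot\frac{k^2}{N^2}\cdot\frac{k^{-0.51}}2\cdot\frac{2^{-w}}{\sqrt{8w}}
    \ge
    \frac{c_1k^{0.15}}{N^2}.
  \]
  As $k\ge k_0\to\infty$, this implies \eqref{eq:density} for large $N$.
\end{proof}

\begin{corollary}\label{cor:binary}
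  For binary observations and $N\ge4$,
  \[
    N-3-O(1/N)\le\CE\le N-1,
    \qquad
    \CE\le\Ciid\le N+1.
  \]
  The largest value of $\UCP(E)/\UEP(E)$ over the events with $0<\UEP(E)<1/N$
  lies between $N-3-O(1/N)$ and $N-3$.
\end{corollary}

The condition $\UEP(E)<1/N$ describes exactly the events
for which the bound $N\UEP(E)$ in \eqref{eq:Vovk} is below $1$.
For such events the corollary identifies the optimal factor to within $O(1/N)$.

\begin{proof}
  For the lower bounds take $\epsilon:=1/\binom N2$ in \eqref{eq:binary}.
  Each of the $N-3$ non-zero terms equals $\epsilon$ apart from rounding,
  and the total rounding error is at most $\sum_{k=3}^{N-3}1/\binom Nk=O(N^{-3})$.
  If $\UEP(E)<1$, then $E$ misses $\Omega_0$ and $\Omega_N$, and so $\Lambda(E)\le(N-1)\UEP(E)$.
  If $\UEP(E)<1/N$, it also misses $\Omega_1$ and $\Omega_{N-1}$, and so $\Lambda(E)\le(N-3)\UEP(E)$.
  If $\UEP(E)=1$, the ratio is at most $1$.
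  The upper bounds now follow from Proposition~\ref{prop:K}.
\end{proof}

\begin{remark}\label{rem:relaxed}
  Vovk \cite{Vovk:2021} also considers a variant of \eqref{eq:UCP}
  that only requires $\Expect_\theta S_N\ge1$ on $E$.
  This variant never exceeds $\UCP$, and by Lemma~\ref{lem:merging} it equals $\UCP$ on merging events.
  Hence all results of this section hold for it as well.
\end{remark}

\section{General observation spaces}
\label{sec:general}

We now prove the remaining statements of Theorem~\ref{thm:main}.
Since $\Ciid\ge\CE\ge1$, any finite set of values of $N$ can be accommodated by decreasing $c$.
We therefore assume that $N$ is large.
All asymptotic notation is uniform in $\ZZ$,
and $c_2,c_3$ are positive absolute constants.

The idea is to choose the orderings of suitable bags at random.
If they greatly outnumber the bags through which their prefixes pass,
there are too few nonconformity measures for any of them to create much extra overlap.
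Given a set $\DDD$ of bags, say that a sequence \emph{stays in $\DDD$}
if the bags of all its non-empty prefixes belong to $\DDD$.

\begin{lemma}\label{lem:covering}
  Let $\ZZ$ be finite, let the horizon be $n\ge2$,
  and let $s_1,\dots,s_R$ be bags of size $n$, not necessarily distinct, with $M(s_i)\ge M_0$.
  Suppose that, for each $i$, a fraction at least $\gamma>0$ of the orderings of $s_i$
  stay in a finite set $\DDD$.
  Set $\lambda:=\sum_i1/M(s_i)$.
  Then there are orderings $\omega_i$ of $s_i$ such that
  \[
    \UCP(\{\omega_1,\dots,\omega_R\})
    \ge
    \gamma(1-e^{-\lambda})-\sqrt{\frac{\lambda|\DDD|\,n\ln n}{M_0}}.
  \]
\end{lemma}

\begin{proof}
  Draw $\omega_i\sim U_{s_i}$ independently.
  For a strict $A$, let $X_A$ be the volume of the union of the boxes of those $\omega_i$ that stay in $\DDD$.
  This random variable depends on $A$ only through the way $A$ ranks the values
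  in each bag in $\DDD$ of size at most $n$.
  So there are at most $(n!)^{|\DDD|}\le\exp(|\DDD|\,n\ln n)$ different random variables $X_A$.

  Fix $A$.
  By Lemma~\ref{lem:boxes}, almost every $u\in[0,1]^n$ lies in the box of exactly one ordering of $s_i$.
  Let $g_i(u)$ be $1$ if this ordering stays in $\DDD$ and $0$ otherwise.
  The function $g:=\sum_ig_i/M(s_i)$ satisfies $0\le g\le\lambda$ and $\int g\ge\gamma\lambda$.
  The probability that $u$ is covered equals
  \[
    1-\prod_i\Bigl(1-\frac{g_i(u)}{M(s_i)}\Bigr)
    \ge
    1-e^{-g(u)}
    \ge
    \frac{g(u)}{\lambda}(1-e^{-\lambda}),
  \]
  the last step using concavity.
  Thus $\Expect X_A\ge\gamma(1-e^{-\lambda})$.

  McDiarmid's inequality \cite{McDiarmid:1989} says that a function $X$ of independent random variables,
  which changes by at most $d_i$ when only the $i$th variable changes,
  satisfies $\Prob(X\le\Expect X-x)\le\exp(-2x^2/\sum_id_i^2)$ for $x>0$.
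  For $X_A$ we can take $d_i=1/M(s_i)$, so that $\sum_id_i^2\le\lambda/M_0$.
  With $x$ equal to the square root in the statement,
  the probability is at most $\exp(-2|\DDD|\,n\ln n)$.
  By the union bound, some outcome satisfies $X_A>\Expect X_A-x$ for all strict $A$.
  Lemma~\ref{lem:boxes} completes the proof.
\end{proof}

\subsection*{Small observation spaces}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
  We first show that all but $o(K)$ bags $t$ of size $N$ satisfy
  \begin{equation}\label{eq:large}
    M(t)\ge KN^5.
  \end{equation}
  By passing to subsequences, it is enough to consider two cases: $m$ is constant, or $m\to\infty$.

  Suppose $m$ is constant, so that $K$ is of order $N^{m-1}$.
  All but $O(N^{m-3/2})$ bags contain every value at least $\sqrt N$ times.
  These bags have $M(t)\ge2^{\sqrt N}$, which gives \eqref{eq:large}.

  Suppose $m\to\infty$.
  Let $t$ be a uniformly random bag and set $\nu:=\sum_at(a)^2/N\ge1$.
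  By \eqref{eq:Dirichlet}, $t$ is distributed as the bag of a sample from $Q^N$ with $Q\sim\mu$.
  By the same formula with horizon $2$,
  two given observations in this sample coincide with probability $m/\binom{m+1}2=2/(m+1)$.
  Hence $\Expect(\nu-1)=2(N-1)/(m+1)$,
  and Markov's inequality shows that $\nu\le1+Nm^{-2/3}$ with probability at least $1-2m^{-1/3}$.
  The weighted AM--GM inequality gives $\prod_at(a)!\le\prod_at(a)^{t(a)}\le\nu^N$.
  Using $K\le(N+m)^N/N!$ and $N!\ge(N/e)^N$, we find that, when $\nu\le1+Nm^{-2/3}$,
  \[
    \Bigl(\frac K{M(t)}\Bigr)^{1/N}
    \le
    \frac{e^2(N+m)\nu}{N^2}
    \le
    e^2\Bigl(\frac m{N^2}+\frac1N+\frac1{m^{2/3}}+\frac{m^{1/3}}N\Bigr)
    \le
    1-e^2\delta+o(1).
  \]
  This again gives \eqref{eq:large}.

  Now set $\epsilon:=1/(KN)$ and apply Lemma~\ref{lem:covering} with $n:=N$,
  listing each bag $t$ that satisfies \eqref{eq:large} exactly $\lfloor\epsilon M(t)\rfloor$ times.
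  Since $\epsilon M(t)\ge N^4$, we have $\lambda\sim K\epsilon=1/N$.
  Let $\DDD$ consist of all bags of sizes $1,\dots,N$.
  Then $\gamma=1$, $|\DDD|\le NK$, and we can take $M_0:=KN^5$.
  The resulting event has $\UEP(E)\le\epsilon$ and
  \[
    \UCP(E)\ge1-e^{-\lambda}-O\bigl(N^{-2}\sqrt{\ln N}\bigr)=\frac{1-o(1)}N.
  \]
  Thus $(1-o(1))K\le\CE\le\Ciid\le K$.
\end{proof}

\begin{remark}
  The same argument covers the levels $\epsilon\in[1/\binom N2,1]$ omitted in Theorem~\ref{thm:binary}.
  For $10\le k\le N-10$, list the binary bag with $k$ ones $\lfloor\epsilon\binom Nk\rfloor$ times.
  Then $\lambda\sim N\epsilon$, and the error term in Lemma~\ref{lem:covering} is $o(1/N)$.
  So the left-hand side of \eqref{eq:binary} lies between
  $(1-o(1))(1-e^{-N\epsilon})$ and $\min\{1,N\epsilon\}$.
\end{remark}

\subsection*{Large observation spaces}

Since $1/8<e^{-2}$, part (a) gives the lower bounds in \eqref{eq:main-exch} and \eqref{eq:main-iid}
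for $m\le N^2/8$.
From now on $m\ge N^2/8$.
We will imitate Example~\ref{ex:infinite} using far fewer observations.

A \emph{tagged family} is a finite non-empty family $\TTT$ of $N$-element subsets of $\ZZ$
in which each $T\in\TTT$ has a distinguished element, its \emph{tag}.
The rest of $T$ is its \emph{base}.

\begin{lemma}\label{lem:tags}
  Let $N\to\infty$.
  Suppose that a tagged family $\TTT$ and a set $\DDD$ of bags satisfy
  \[
    \lambda:=\frac{|\TTT|}{(N-1)!}\le\ln N,
    \qquad
    |\DDD|\le N^{-5/4}|\TTT|,
  \]
  and that a fraction $1-o(1)$ of the orderings of each base, uniformly over the bases, stay in $\DDD$.
  Then there is an event $E$, consisting of exactly one ordering of each $T\in\TTT$, such that
  \[
    \UCP(E)\ge(1-o(1))\frac{1-e^{-\lambda}}N.
  \]
  This event satisfies $\UEP(E)=1/N!$ and $Q^N(E)=\sum_{T\in\TTT}Q[T]$ for all $Q$.
\end{lemma}

\begin{proof}
  Apply Lemma~\ref{lem:covering} with $n:=N-1$ and $M_0:=(N-1)!$ to the list of the bases of all $T\in\TTT$.
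  The error term is at most $\lambda N^{-1/8}\sqrt{\ln N}$.
  This is $o(1-e^{-\lambda})$, because $1-e^{-\lambda}\ge\lambda/(1+\lambda)\ge\lambda/(1+\ln N)$.
  Form $E$ by appending to each of the resulting orderings the corresponding tag.
  For any $A$, each box of $E$ is the product of one of the old boxes and an interval of length at least $1/N$.
  By Fubini's theorem, the new union has volume at least $1/N$ times that of the old one,
  and we can apply Lemma~\ref{lem:boxes}.
  The last statement follows from \eqref{eq:UEP} and the definition of $Q[T]$.
\end{proof}

We will use the lemma for three tagged families,
together with the inequality $1-e^{-\lambda}\ge\frac12\min\{\lambda,1\}$.

\begin{proof}[Proof of the lower bound in \eqref{eq:main-exch} and of Theorem~\ref{thm:main}(b)]
  By Stirling's formula,
  \begin{equation}\label{eq:growth}
    r/N^2\to\beta\in(0,\infty)
    \quad\Longrightarrow\quad
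    \Bigl(\binom rN\Big/(N-1)!\Bigr)^{1/N}\to e^2\beta.
  \end{equation}
  Let $r$ be the largest integer such that $r\le m$ and $\binom rN\le(N-1)!\ln N$.
  By \eqref{eq:growth}, $r\ge N^2/8$.
  We work inside a set of $r$ observations.

  Put each $(N-1)$-element set into a family $\SSS$ independently with probability $1/N$,
  and let $\TTT$ consist of the $N$-element sets that contain a member of $\SSS$.
  A given $N$-element set is outside $\TTT$ with probability $(1-1/N)^N\le1/e$.
  Since $2/e+1/4<1$, Markov's inequality shows that some outcome satisfies
  \[
    |\TTT|\ge\frac12\binom rN,
    \qquad
    |\SSS|\le\frac4N\binom r{N-1}.
  \]
  Choose the tags so that all bases belong to $\SSS$.
  Let $\DDD$ consist of $\SSS$ and all non-empty sets of size at most $N-2$.
  Then every ordering of every base stays in $\DDD$.
  As $\binom r{i-1}/\binom ri=O(1/N)$ for $i\le N$, we have $|\DDD|=O(N^{-2})|\TTT|$.
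  Lemma~\ref{lem:tags} now gives
  \[
    \CE\ge(1-o(1))(1-e^{-\lambda})(N-1)!,
    \qquad
    \lambda\ge\frac1{2(N-1)!}\binom rN.
  \]

  Suppose $r<m$; by \eqref{eq:growth}, this is the case under the condition of part (b).
  The maximality of $r$ and the relation $\binom{r+1}N\sim\binom rN$ imply $\lambda\to\infty$,
  and so $\CE\sim(N-1)!$.
  Suppose instead that $r=m$. Then
  \[
    \frac1K\binom mN=\prod_{i=0}^{N-1}\frac{m-i}{m+i}\ge\Bigl(1-\frac{16}N\Bigr)^N\to e^{-16},
  \]
  and so $\CE\ge c_2\min\{K,(N-1)!\}$.
\end{proof}

For the hypothesis of randomness we must also keep $\sup_Q\sum_{T\in\TTT}Q[T]$,
the Lagrangian of the hypergraph $\TTT$, close to its least possible value $N^{-N}$.
It is well known that complete $N$-partite hypergraphs attain this value.
A \emph{transversal} of disjoint sets $Z_1,\dots,Z_d$ is a set consisting of one element of each $Z_i$,
and a \emph{partial transversal} is a subset of a transversal.

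\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
  Let $y:=\lceil N^{3/2}\rceil$, and let $b$ be the largest integer with $yb^{N-1}\le(N-1)!\ln N$.
  Then $b\sim N/e$, so that $(N-1)b+y\le m$.
  Choose disjoint sets $Z_1,\dots,Z_{N-1},Y\subseteq\ZZ$ with $|Z_i|=b$ and $|Y|=y$.
  Let $\TTT$ consist of all their transversals, the tag being the element of $Y$.
  Let $\DDD$ consist of all partial transversals of $Z_1,\dots,Z_{N-1}$.
  All orderings of the bases stay in $\DDD$, and
  \[
    |\DDD|=(b+1)^{N-1}=O(b^{N-1})=O(N^{-3/2})|\TTT|.
  \]
  The maximality of $b$ gives $\lambda\ge(1+1/b)^{-(N-1)}\ln N\to\infty$.
  So the event from Lemma~\ref{lem:tags} has $\UCP(E)\ge(1-o(1))/N$,
  whereas $Q^N(E)=Q(Y)\prod_iQ(Z_i)\le N^{-N}$ for every $Q$.
\end{proof}

Reserving $N^{3/2}$ observations for tags is too wasteful for a bound that is uniform in $m$.
In the last construction the tags share a set $Y$ with a small part of the base.
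The following lemma, proved in Appendix~\ref{sec:sparse}, keeps the Lagrangian under control.

\begin{lemma}\label{lem:sparse}
  Let $\ell\to\infty$, and let $Y$ be a set of size $y$, where $\ell^3\le y\le\ell^5$.
  For large $\ell$ there is a family $\SSS$ of $(\ell-1)$-element subsets of $Y$ such that
  \begin{itemize}
  \item[(i)] $|\SSS|\sim y^{\ell-1}\ell^{-\ell}$;
  \item[(ii)] $|s\setminus s'|>\sqrt\ell$ for all distinct $s,s'\in\SSS$;
  \item[(iii)] $\sum_{s\in\SSS}Q[s]\,Q(Y\setminus s)\le4\ell^{-\ell}$ for every probability measure $Q$ on $Y$.
  \end{itemize}
\end{lemma}

\begin{proof}[Proof of the lower bound in \eqref{eq:main-iid}]
  Let $b$ be the largest integer such that $bN\le m$ and $b^N\le(N-1)!$.
  Then $N/9\le b\le N$, and so
  \begin{equation}\label{eq:b}
    (b+2)^j\le e^{18}b^j,
    \qquad
    0\le j\le N.
  \end{equation}
  Set $\ell:=\lfloor N^{1/3}\rfloor$, $d:=N-\ell$, and $y:=\ell b$.
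  Choose disjoint sets $Z_1,\dots,Z_d,Y\subseteq\ZZ$ with $|Z_i|=b$ and $|Y|=y$;
  this uses $bN$ observations.
  Take $\SSS$ from Lemma~\ref{lem:sparse}.
  Let $\TTT$ consist of the sets $s\cup\tau\cup\{x\}$,
  where $s\in\SSS$, $\tau$ is a transversal of $Z_1,\dots,Z_d$, and $x\in Y\setminus s$ is the tag.
  By (ii) this representation is unique, and by (i)
  \[
    |\TTT|=|\SSS|\,b^d(y-\ell+1)\sim b^N.
  \]
  In particular, $\lambda\le1+o(1)$.

  Let $\DDD$ consist of the sets $s'\cup\tau'$,
  where $s'\subseteq s$ for some $s\in\SSS$, $\tau'$ is a partial transversal of $Z_1,\dots,Z_d$,
  and either $s'=s$ or $|\tau'|\le d-\ell$.
  An ordering of a base $s\cup\tau$ stays in $\DDD$ if its last $\ell$ entries all belong to $\tau$.
  The fraction of such orderings is at least $1-\ell(\ell-1)/(N-1)=1-o(1)$.
  Furthermore, by \eqref{eq:b},
  \begin{align*}
    |\DDD|
    &\le
    |\SSS|\Bigl((b+1)^d+2^\ell\sum_{j\ge\ell}\binom djb^{d-j}\Bigr)
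    \le
    2|\SSS|(b+2)^d\\
    &=
    O(1/y)|\TTT|
    =
    O(N^{-4/3})|\TTT|.
  \end{align*}
  So Lemma~\ref{lem:tags} applies.
  By (iii), homogeneity, and the AM--GM inequality, the resulting event satisfies
  \[
    Q^N(E)
    =
    \prod_{i=1}^dQ(Z_i)\sum_{s\in\SSS}Q[s]\,Q(Y\setminus s)
    \le
    4\Bigl(\frac{Q(Y)}\ell\Bigr)^\ell\prod_{i=1}^dQ(Z_i)
    \le
    4N^{-N}
  \]
  for every $Q$.
  Since $\lambda\sim b^N/(N-1)!$, we obtain $\Ciid\ge c_3(bN)^N/N!$.

  By the maximality of $b$, either $(b+1)^N>(N-1)!$ or $(b+1)N>m$.
  In the first case $N^{N-1}<((b+1)N)^N/N!$.
  In the second case $K\le(m+N)^N/N!<((b+2)N)^N/N!$.
  In both cases \eqref{eq:b} gives $\Ciid\ge c_3e^{-18}\min\{K,N^{N-1}\}$.
  This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The worst-case loss incurred by conformal martingales is governed by the number of bags
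until it saturates, at $(N-1)!$ against tests of exchangeability
and at $N^{N-1}$ against tests of randomness.
The events that attain these losses are artificial,
and our lower bounds do not preclude good performance against particular alternatives.

Some finer questions remain open.
We have determined $\Ciid$ only to within a constant factor
when $m/N^2$ tends to a point of $[e^{-2},e^{-1}]$,
and the same is true of $\CE$ when $m/N^2\to e^{-2}$.
In the binary case Corollary~\ref{cor:binary} leaves additive gaps
of about $2$ for $\CE$ and about $4$ for $\Ciid$.
We have not tried to optimize the constant $c$ in Theorem~\ref{thm:main}
or the smallest $N$ for which Theorem~\ref{thm:binary} holds.
Finally, the lower bounds of Section~\ref{sec:general} are proved only for the definition \eqref{eq:UCP},
and we do not know whether they all extend to the variant in Remark~\ref{rem:relaxed}.

\appendix
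\section{A sparse family of sets}
\label{sec:sparse}

This appendix proves Lemma~\ref{lem:sparse}
by random selection followed by deletion, a standard method \cite[Chapter~3]{Alon/Spencer:2016}.
The main point is that (iii) has to hold for all $Q$ simultaneously.
The small terms of the sum are controlled by concentration,
and (ii) ensures that at most one term is large.

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
  Put each $(\ell-1)$-element subset of $Y$ into a family $\SSS_0$ independently with probability
  \[
    \sigma:=(\ell-1)!\,\ell^{-\ell}=e^{-\ell+o(\ell)}.
  \]
  Since $\ell^2/y\to0$, the expected size of $\SSS_0$ is
  $\sigma\binom y{\ell-1}\sim y^{\ell-1}\ell^{-\ell}$, which tends to infinity.
  Obtain $\SSS$ by deleting every $s\in\SSS_0$
  for which another $s'\in\SSS_0$ has $|s\setminus s'|\le\sqrt\ell$.
  For a given $s$ there are at most $\sum_{j\le\sqrt\ell}(\ell y)^j=e^{o(\ell)}$ candidates for $s'$.
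  Hence the expected number of deleted sets is $o(\Expect|\SSS_0|)$.
  By Chebyshev's and Markov's inequalities, (i) holds with probability tending to $1$.
  Property (ii) holds by construction.

  A \emph{weighting} is a function $R:Y\to[0,1]$
  whose values are multiples of $1/(y\ell^2)$ and sum to at most $1+\ell^{-2}$.
  Rounding up shows that every probability measure on $Y$ is dominated by a weighting.
  There are at most $(y\ell^2+1)^y=e^{o(y^2)}$ weightings.
  Write $R[s]:=\prod_{a\in s}R(a)$.
  Call $s$ \emph{light} for $R$ if $R[s]\le y^{-2}\ell^{-\ell}$, and \emph{heavy} otherwise.

  For a fixed weighting $R$, let $V$ be the sum of $y^2\ell^\ell R[s]$ over the light $s\in\SSS_0$.
  This is a sum of independent random variables with values in $[0,1]$, and for large $\ell$
  \[
    \Expect V\le y^2\ell^\ell\sigma\,\frac{(1+\ell^{-2})^{\ell-1}}{(\ell-1)!}\le1.1y^2.
  \]
  Since $e^x\le1+(e-1)x$ on $[0,1]$, we have $\Expect e^V\le e^{(e-1)\Expect V}\le e^{2y^2}$,
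  and so $\Prob(V>3y^2)\le e^{-y^2}$.
  By the union bound we can fix an outcome for which (i) holds and
  \begin{equation}\label{eq:light}
    \sum_{s\in\SSS\text{ light for }R}R[s]\le3\ell^{-\ell}
    \qquad\text{for every weighting $R$}.
  \end{equation}

  Suppose that two distinct sets $s,s'\in\SSS$ are heavy for the same $R$,
  and let $j:=|s\setminus s'|>\sqrt\ell$.
  List $R(a)$ twice for each $a\in s\cap s'$,
  and list $2R(a)$ once for each $a$ that lies in exactly one of $s$ and $s'$.
  These $2(\ell-1)$ numbers sum to at most $2(1+\ell^{-2})$.
  By the AM--GM inequality,
  \[
    4^jy^{-4}\ell^{-2\ell}
    <
    4^jR[s]R[s']
    \le
    \Bigl(\frac{1+\ell^{-2}}{\ell-1}\Bigr)^{2(\ell-1)}
    \le
    9\ell^2\ell^{-2\ell}.
  \]
  This gives $2^{\sqrt\ell}<3\ell y^2\le3\ell^{11}$, which is false for large $\ell$.
  So at most one member of $\SSS$ is heavy for any given weighting.

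  Finally, let $Q$ be a probability measure on $Y$ and let $R$ be a weighting that dominates it.
  By \eqref{eq:light}, the light sets contribute at most $3\ell^{-\ell}$ to the sum in (iii).
  The heavy set $s$, if there is one, contributes $Q[s]\,Q(Y\setminus s)$.
  This is a product of $\ell$ nonnegative numbers with sum $1$, and so it is at most $\ell^{-\ell}$.
\end{proof}

\end{document}
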